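# A Law of Large Numbers for Exploration in Q-learning: Exact Regret and Calibrated Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Agrawal, Agrawal and Azati (2025) derived Q-learning from entropy-regularized Bayesian inference and used the resulting posterior to explore. We ask whether Bayesian statements about Q-values can be trusted when the data come from such a learner. We study a retuned version of their algorithm that keeps the $\tilde O(H^2\sqrt{SAT})$ regret bound, and prove that its visit counts are deterministic to first order. The counts follow an explicit recursion at every state, action and episode. The approximation is uniform over all tabular MDPs of a given size, with no assumption on gaps, ties or transition probabilities.

This gives the leading term of the regret and identifies which optimal policy the learner selects. It also gives a Bernstein–von Mises theorem: credible intervals computed from the learner's log have asymptotically exact coverage, even for actions tried only polylogarithmically often. To our knowledge, such results were previously available only for bandits. The proof shows that optimistic exploration is non-expansive in the fourth roots of the visit counts.

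## 1 Introduction

In online reinforcement learning (RL), the agent chooses its own data. Q-learning stores one estimate per state and action. After each transition, it moves that estimate toward a target $z$ built from the reward and the estimated value of the next state:

$$\widehat Q(s,a)\leftarrow(1-\alpha_i)\widehat Q(s,a)+\alpha_i z .$$

Here $i$ counts visits. Jin et al. (2018) showed that an exploration bonus and the rate $\alpha_i=(H+1)/(H+i)$ give $\sqrt T$ regret.

Agrawal, Agrawal and Azati (2025) explained this rate as a Gaussian Bayes update with an entropy term of weight $H/i$. Their algorithm PSQL samples actions from the resulting posterior and uses an optimistic target. It has regret $\tilde O(H^2\sqrt{SAT})$.

One attraction of the Bayesian view is that it quantifies uncertainty about Q-values. A regret bound does not show that this uncertainty is correct. The number of observations of an action depends on the noise in those observations, and this can invalidate the usual normal approximation. It happens already for Thompson sampling with two equal arms (Zhang, Janson and Murphy, 2020).

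The classical sufficient condition for valid inference is *stability*: the sample sizes should be asymptotically deterministic (Lai and Wei, 1982). We prove stability in MDPs, using the entropy weight as a tuning parameter. A larger weight shortens the lag caused by bootstrapping, until the learner explores like a planner that knows the model.

Our contributions are as follows.

- We prove a uniform law of large numbers for the visit counts of a regret-minimizing Q-learner. It covers counts of every order from polylogarithmic to linear at once (Theorem 2).
- We deduce a central limit theorem and a Bernstein–von Mises theorem for Q-values. No data are held out or reweighted, and no coverage assumption is placed on the learner's policies (Theorem 3).
- On each fixed MDP we obtain an exact regret constant. We also show that the learner selects the optimal occupancy measure $\mu$ that maximizes $\sum_x\sqrt{\mu(x)}$ (Corollary 1).
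- For the vanilla algorithm PSQL\* of Agrawal et al., we prove a weaker, instance-by-instance version when optimal actions are unique (Proposition 1).

## 2 Our setting and main result

There are $K$ episodes of $H$ steps, and $T=KH$. Each step has $S$ states and $A\ge2$ actions. We regard the step as part of the state, so there are $SAH$ *pairs* $x=(s,a)$. All value functions vanish at step $H+1$.

Playing $x$ produces a reward in $[0,1]$ with mean $R(x)$ and a next state with law $P_x$. We write $P_xV=\sum_{s'}P_x(s')V(s')$. The gap of $x=(s,a)$ is $\Delta(x)=V^*(s)-Q^*(x)$.

Episode $k$ starts from a law $\rho_k$. These laws are arbitrary but fixed in advance, so any fixed sequence of starting states is allowed. The *occupancy measure* $\mu$ of a policy gives the probability of visiting each pair. Writing $\mu(s)=\sum_a\mu(s,a)$, it satisfies

$$\mu(s)=\sum_xP_x(s)\mu(x)\quad\text{for every state }s\text{ at steps }2,\dots,H. \tag{1}$$

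A pair is *reachable* if some policy visits it with positive probability.

Let $\mu_k$ be the occupancy measure of the learner's policy $\pi_k$ in episode $k$. Let $N_k(x)$ count the visits to $x$ in the first $k$ episodes, and put $\bar N_k=\sum_{j\le k}\mu_j$. The regret is

$$\mathrm{Reg}(K)=\sum_{k\le K}\mathbb E_{s\sim\rho_k}\big[V^*(s)-V^{\pi_k}(s)\big]=\sum_x\Delta(x)\bar N_K(x).$$

We compare the learner with a deterministic *planner*. Given parameters $\beta$ and $m$, set $n_0=0$ and

$$\mu_k^\circ\in\arg\max_\mu\sum_x\mu(x)\Big(R(x)+\frac{\beta}{\sqrt{m+n_{k-1}(x)}}\Big),\qquad n_k=n_{k-1}+\mu_k^\circ. \tag{2}$$

The maximum is over occupancy measures started from $\rho_k$, and ties are broken arbitrarily.

**Theorem 1 (Informal).** *With $\beta^2=\tilde O(H^3)$, Algorithm 1 has regret $\tilde O(H^2\sqrt{SAT})$. As $K\to\infty$, with probability tending to one,*

$$N_k(x)=(1+o(1))\,n_k(x)+o(\beta^2)\qquad\text{for all }x\text{ and all }k\le K,$$

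*uniformly over all MDPs of the given size.*

### 2.1 Related works

| Work | Setting | Sampling rule | Conclusion |
|---|---|---|---|
| Kalvit and Zeevi (2021); Khamaru and Zhang (2024); Han et al. (2024) | bandit | UCB | stability, inference, precise regret |
| Halder et al. (2025); Yan and Zhong (2026) | bandit | modified Thompson sampling | stability, inference |
| Rubtsov et al. (2026); Liu (2026) | MDP | given behavior policy | Gaussian approximation for Q-learning |
| Jin et al. (2018); Agrawal et al. (2025) | MDP | exploring Q-learner | regret upper bounds |
| **This work** | MDP | exploring Q-learner | stability, inference, precise regret |

The closest work is Han, Khamaru and Zhang (2024), who describe the pull counts and regret of UCB through a deterministic equation. Yan and Zhong (2026) stabilize Thompson sampling in bandits by adding a bonus to the posterior mean. Our bonus has the same role. Proposition 1 extends a bandit law of large numbers of Fan and Glynn (2022).

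Gap-dependent analyses in MDPs bound the regret without determining its leading constant (Simchowitz and Jamieson, 2019; Yang et al., 2021; Wang et al., 2025). Adaptive reweighting gives valid inference under conditions on the exploration probabilities (Hadad et al., 2021; Syrgkanis and Zhan, 2023). Our results apply to ordinary unweighted estimates.

We borrow the running minimum of value estimates from work such as Zhang, Zhou and Ji (2020). The view of (2) as a Frank–Wolfe iteration follows Berthet and Perchet (2017) and Hazan et al. (2019). Adding the optimality conditions of two flows is the classical uniqueness argument for traffic equilibria. The new ingredients are the fourth-root energy and its localization to a single scale.

## 3 Algorithm design

### 3.1 Posterior derivation

Take the prior $\mathcal N(\widehat Q,\sigma^2/(i-1))$ and a Gaussian likelihood for $z$ with variance $\sigma^2/(\kappa+1)$. Add an entropy term of weight $\kappa/i$ to the evidence lower bound. The maximizer is proportional to the product of prior and likelihood, raised to the power $i/(\kappa+i)$. It equals

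$$\mathcal N\big((1-\alpha_i)\widehat Q+\alpha_iz,\ \sigma^2/i\big),\qquad \alpha_i=\frac{\kappa+1}{\kappa+i}.$$

This is Lemma B.1 of Agrawal et al. (2025), with their choice $\kappa=H$ left free.

### 3.2 Algorithm details

Fix $\varepsilon\in(0,1/16]$ and $\delta\in(0,1)$, and put

$$\iota=\log\frac{10SAHK}{\delta},\qquad \kappa=\frac H\varepsilon,\qquad m=\lceil36\kappa^3\iota\rceil,\qquad \beta=\frac{\sqrt m}{\varepsilon}.$$

Let $B_h=(H-h+1)(1+1/\varepsilon)$ and $B=B_1\le2\kappa$. The sampling variance may be any $\sigma^2\in[0,8\kappa^3]$.

> **Algorithm 1 (Tempered PSQL).** Initialize $\widehat Q(s,a)=V(s)=B_h$ at step $h$, and $N\equiv0$. At each visited state $s$:
>
> 1. For each $a$, independently draw $\tilde Q(s,a)\sim\mathcal N\big(\widehat Q(s,a),\,\sigma^2/(m+N(s,a))\big)$.
> 2. Set $V(s)\leftarrow\min\{V(s),(\max_a\tilde Q(s,a))^+\}$.
> 3. Play a maximizing action $a$, let $x=(s,a)$, and observe $r$ and $s'$.
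> 4. Increase $N(x)$ by one. Put $i=m+N(x)$ and $z=r+V(s')+\beta/\sqrt i$.
> 5. Set $\widehat Q(x)\leftarrow(1-\alpha_i)\widehat Q(x)+\alpha_iz$.

As in PSQL, one sample per action determines the decision, and optimism enters through the target. The differences are the larger entropy weight, a prior worth $m$ observations, the running minimum, and an additive bonus in place of a maximum of several samples.

The bonus dominates the sampling noise. The case $\sigma=0$ is a retuned UCB Q-learning algorithm, and our theorems cover it too.

## 4 Analysis

Throughout, $c$ denotes absolute constants and $C$ denotes constants that depend only on $S,A,H$.

**Theorem 2.** *For every MDP and every $K$, with probability at least $1-\delta$, Algorithm 1 satisfies the following.*

*(a) $\mathrm{Reg}(K)\le43\,\varepsilon^{-5/2}H^2\sqrt{SAT\iota}$.*

*(b) For every $k\le K$,*

$$\sum_x\big(N_k(x)^{1/4}-n_k(x)^{1/4}\big)^2\le c\,\varepsilon H\big(\sqrt{SAk}+SA\beta\big).$$

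*(c) For each $\gamma>0$ there is $\varepsilon_0>0$, depending only on $S,A,H,\gamma$, such that if $\varepsilon\le\varepsilon_0$ then*

$$|N_k(x)-n_k(x)|\le\gamma\big(n_k(x)+\beta^2\big)\qquad\text{for all }x\text{ and }k\le K.$$

*The same holds for $\bar N_k$. In particular,*

$$\Big|\mathrm{Reg}(K)-\sum_x\Delta(x)n_K(x)\Big|\le\gamma\sum_x\Delta(x)\big(n_K(x)+\beta^2\big).$$

For the limit statements below, fix $S,A,H$ and take $\rho_k\equiv\rho$. Let $K\to\infty$ with $\delta=1/K$ and $\varepsilon=\varepsilon_K\to0$, where $\varepsilon_K\ge1/\log K$. The convergence of $\varepsilon_K$ may be arbitrarily slow.

**Corollary 1.** *Fix an MDP. Let $\mu^\star$ be the unique maximizer of $\sum_x\sqrt{\mu(x)}$ over occupancy measures of optimal policies. Then $N_K/K\to\mu^\star$ in probability. For each reachable pair with $\mu^\star(x)=0$ there is $\ell(x)\in(0,\infty)$, depending only on the MDP and $\rho$, such that in probability*

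$$\frac{N_K(x)}{\beta^2}\to\ell(x),\qquad\frac{\mathrm{Reg}(K)}{\beta^2}\to\sum_x\Delta(x)\ell(x),$$

*where the sum runs over these pairs.*

We next turn to inference. For $p>0$, let $\mathcal M_p$ be the class of MDPs in which:

- all nonzero initial and transition probabilities are at least $p$;
- rewards lie in a fixed finite set, are independent of the next state, and have variance at least $p$.

This class places no condition on gaps.

Let $\theta_x$ be the law of $(r,s')$ at $x$, and let $\widehat\theta$ be the empirical model. Give the $\theta_x$ independent Dirichlet priors with fixed positive parameters, and let $\theta^\circ$ be a draw from the posterior after $K$ episodes. For a deterministic policy $\pi$ and a reachable pair $x_0$, define

$$\mathrm{se}^2=\sum_x\frac{\mu^\pi(x\mid x_0)^2\,\mathrm{Var}_x\big(r+V^\pi(s')\big)}{n_K(x)}.$$

Here $\mu^\pi(x\mid x_0)$ is the probability of visiting $x$ when one plays $x_0$ and then follows $\pi$. The sum is over pairs for which this probability is positive.

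**Theorem 3 (Bernstein–von Mises).** *Under Algorithm 1, uniformly over $\mathcal M_p$,*

$$\frac{Q^\pi_{\widehat\theta}(x_0)-Q^\pi(x_0)}{\mathrm{se}}\Rightarrow\mathcal N(0,1),$$

$$\sup_{v\in\mathbb R}\Big|\Pr\Big(Q^\pi_{\theta^\circ}(x_0)\le Q^\pi_{\widehat\theta}(x_0)+v\,\mathrm{se}\ \Big|\ \text{data}\Big)-\Phi(v)\Big|\to0\quad\text{in probability}.$$

*Hence equal-tailed credible intervals have asymptotically exact coverage. The same conclusions hold for $Q^*$, with $\mathrm{se}$ evaluated at $\pi^*$, uniformly over those MDPs in $\mathcal M_p$ in which all but one action at each reachable state has gap at least $p$.*

Some separation is to be expected for $Q^*$, because a maximum is not differentiable at a tie (Hirano and Porter, 2012). The calibrated posterior is the one computed from the log. The distribution sampled in step 1 is deliberately centered too high.

Finally, PSQL\* uses the rate $(H+1)/(H+N)$, the variance $\sigma^2/(N+1)$, and the target $r+\max_a\tilde Q(s',a)$.

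**Proposition 1.** *Fix $\sigma>0$, a starting law $\rho$, and an MDP with a unique optimal action at each reachable state. Under PSQL\*, almost surely,*

$$N_K(s,a)\sim\frac{2\sigma^2}{\Delta(s,a)^2}\log N_K(s)$$

*for every reachable suboptimal pair. For every reachable pair there is a deterministic sequence $n_K(x)\to\infty$ with $N_K(x)/n_K(x)\to1$ almost surely. If the MDP belongs to $\mathcal M_p$, the limits in Theorem 3 hold for this MDP with these sequences.*

This statement is not uniform, and its sample sizes can be iterated logarithms of $K$. Theorem 2 has neither limitation, and it allows ties.

### 4.1 Challenges and techniques

**Counts interact.** In a bandit, the optimistic indices settle at a common level, and that level determines every count. In an MDP, a visit changes the bonus of every route through the visited pair. We therefore compare whole trajectories of counts. An error estimate that loses a constant factor whenever time doubles would lose a power of $K$, so we need a distance that the dynamics do not expand.

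**Bootstrapped estimates lag.** An estimate that has not been updated recently may be far too large. We only need the excess to be small on average over the visits to that pair. The entropy weight $\kappa$ provides this.

**Counts have different scales.** An error that is negligible for a pair with $K$ visits can exceed the entire count of a suboptimal pair. Rare transitions also connect pairs of very different scales. We localize the distance to one scale and argue by induction on the number of pairs above that scale.

### 4.2 Proof sketch

We measure time and counts in units of $\beta^2$. Full proofs are in the appendices.

**(a) The learner and the planner obey the same inequalities.** Consider a curve $(\nu_t,u_t)$. The first component is Lipschitz, $\nu_0=0$, and $\dot\nu_t$ is an occupancy measure for almost every $t$. The second is a real function on states that vanishes at step $H+1$. It represents the excess of an optimistic value over $V^*$. For $x=(s,a)$, put

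$$y_t(x)=u_t(s)+\Delta(x)-P_xu_t.$$

If $u=V-V^*$, then $y(x)=V(s)-R(x)-P_xV$ is the Bellman residual.

For $\eta\in(0,1/2]$, we call the curve an **$\eta$-path** if, for all $s,x,t$:

- **(P1)** $u_t(s)$ is nonnegative and nonincreasing in $t$;
- **(P2)** $y_t(x)\ge(1-\eta)\big(\nu_t(x)+\eta^2\big)^{-1/2}$;
- **(P3)** $\displaystyle\int_0^ty(x)\,d\nu(x)\le2(1+\eta)\sqrt{\nu_t(x)}+\eta+\frac\eta H\int_0^tP_xu\,d\nu(x)$.

Thus the residual is always at least roughly the bonus, and on average over visits it is roughly equal to the bonus. The conditions weaken as $\eta$ increases. Two paths are *comparable* if they belong to the same MDP and $\nu_t(s)=\nu'_t(s)$ for all $t$ and all states $s$ at step 1.

**Lemma 1.** *Interpolate counts linearly, placing episode $k$ at time $k/\beta^2$. Then $n_k/\beta^2$ is the first component of an $\varepsilon$-path. With probability at least $1-\delta$, $\bar N_k/\beta^2$ is the first component of an $8\varepsilon$-path.*

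**Lemma 2.** *Every $\eta$-path has the following properties.*

*(i) Both $\sum_x\Delta(x)\nu_t(x)$ and $\frac1H\sum_x\int_0^tP_xu\,d\nu(x)$ are at most $\sum_x\big(6\sqrt{\nu_t(x)}+1\big)$.*

*(ii) If $f$ is Lipschitz, $f_0=0$ and $0\le\dot f\le\dot\nu(s)$, then $\int_0^tu(s)\,df\le C(1+\sqrt{f_t})$. In particular, $u_t(s)\le C/\sqrt{\nu_t(s)}$ whenever $\nu_t(s)\ge1$.*

**(b) Fourth roots of the counts do not separate.** For two comparable $\eta$-paths, let $e=\nu-\nu'$ and define the energy

$$D_t(x)=4\Big(\big(\nu_t(x)+\eta^2\big)^{1/4}-\big(\nu'_t(x)+\eta^2\big)^{1/4}\Big)^2.$$

Define the error term

$$E_t(x)=4\eta\sqrt{\nu_t(x)}+3\eta+\frac\eta H\int_0^tP_xu\,d\nu(x),$$

and define $E'_t(x)$ in the same way for the second path.

**Lemma 3.** *For every pair $x$ and all $t_0\le t_1$,*

$$(1-\eta)\big(D_{t_1}(x)-D_{t_0}(x)\big)\le-\int_{t_0}^{t_1}\big(y(x)-y'(x)\big)\,de(x)+E_{t_1}(x)+E'_{t_1}(x).$$

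*The integrals on the right sum to zero over all pairs.*

**(c) The estimate localizes to one scale.**

**Lemma 4.** *Let $L$ be a set of pairs, $M\ge1$, $\zeta\in(0,1]$ and $t_0\le t_1$. Suppose that:*

- *$\nu_{t_1}(x),\nu'_{t_1}(x)\le M$ for $x\in L$;*
- *for $x\notin L$ and $t\in[t_0,t_1]$, we have $\min\{\nu_t(x),\nu'_t(x)\}\ge\max\{M/\zeta^2,\ |e_t(x)|/\zeta\}$.*

*Then*

$$\sum_{x\in L}D_{t_1}(x)\le\sum_{x\in L}D_{t_0}(x)+C(\eta+\zeta)\sqrt M.$$

**(d) Putting it all together.** The following deterministic theorem, combined with Lemma 1, gives Theorem 2(c).

**Theorem 4.** *For every $S,A,H$ and $\gamma>0$ there is $\eta>0$ such that any two comparable $\eta$-paths satisfy*

$$|\nu_t(x)-\nu'_t(x)|\le\gamma\big(1+\nu_t(x)+\nu'_t(x)\big)\qquad\text{for all }x,t.$$

## 5 Conclusion

With enough entropy regularization and optimism, Q-learning collects its data on an essentially deterministic schedule. That schedule determines its regret and makes ordinary Bayesian inference from its log valid.

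Three questions remain open. First, the threshold $\varepsilon_0$ in Theorem 2(c) comes from compactness, and only the averaged bound in part (b) has an explicit rate. Second, we have not proved stability for the original PSQL, whose entropy weight is $H/i$ and whose target is a maximum of samples. Third, our calibrated posterior uses logged transition counts, and it would be useful to compute it with $O(SAH)$ memory.

## A Missing proofs from Section 4

### A.1 Proof of Lemma 1

Recall that $m=\varepsilon^2\beta^2$.

**The planner.** Let $V_k^\circ$ be the optimal value function for the rewards $R+\beta/\sqrt{m+n_k}$. For $k\le\beta^2t<k+1$, put $u_t=V_k^\circ-V^*$. The bonuses are positive and nonincreasing, so (P1) holds. The Bellman equation gives

$$y_t(x)\ge\big(\varepsilon^2+n_k(x)/\beta^2\big)^{-1/2},$$

with equality if $\mu^\circ_{k+1}(x)>0$. Also $n_k(x)/\beta^2\le\nu_t(x)\le n_k(x)/\beta^2+\varepsilon^2$. This proves (P2). It also shows that $y_t(x)\le\nu_t(x)^{-1/2}$ whenever $\dot\nu_t(x)>0$, and integration gives (P3).

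**The learner.** Let $V_k$ be the table $V$ after $k$ episodes. It is nonincreasing in $k$ and lies in $[0,B_h]$ at step $h$. Put

$$u_{[k]}=V_k-V^*,\qquad y_{[k]}(x)=V_k(s)-R(x)-P_xV_k,$$

and set $u_t=u_{[k]}$ for $k\le\beta^2t<k+1$.

Fix $x=(s,a)$ at step $h$, and call $m+N(x)$ its counter. Write $b_i=\beta/\sqrt i$. For $i>m$, let $k_i$ be the episode in which the counter reaches $i$. Define noiseless targets and estimates by $\bar z_m=q_m=B_h$ and

$$\bar z_i=R(x)+P_xV_{k_i-1}+b_i,\qquad q_i=(1-\alpha_i)q_{i-1}+\alpha_i\bar z_i.$$

Since $B_h=1+B_{h+1}+b_m$, the sequence $\bar z_i$ is nonincreasing. Hence $q_i\ge\bar z_i$.

Appendix C shows that, with probability at least $1-\delta$, the following hold for every pair $x$.

- **(E1)** While the counter equals $i$, every sample $\tilde Q(x)$ is within $\varepsilon b_i$ of $q_i$.
- **(E2)** Let $g_j$ be any of the three sequences $1$, $y_{[j-1]}(x)^+$ and $(P_xu_{[j-1]})^+$. For every $k$, each of the two sums
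$$\sum_{j\le k}g_j\mathbf 1\{x\text{ is visited in episode }j\},\qquad\sum_{j\le k}g_j\,\mu_j(x)$$
is at most $1+\varepsilon$ times the other, plus $m$.

We work on this event.

*Conditions (P1) and (P2).* Either $V_k(s)=B_h$, or $V_k(s)$ is at least some sample of $x$ drawn in the first $k$ episodes. In both cases there is $i\le m+N_k(x)$ with

$$V_k(s)\ge\bar z_i-\varepsilon b_i\ge R(x)+P_xV_k+(1-\varepsilon)b_i.$$

Therefore

$$y_{[k]}(x)\ge\frac{(1-\varepsilon)\beta}{\sqrt{m+N_k(x)}}\ge\frac{1-2\varepsilon}{\sqrt{\bar N_k(x)/\beta^2+2\varepsilon^2}},$$

where the second inequality uses $m+N_k\le(1+\varepsilon)(\bar N_k+2m)$. This gives (P2). Since $y_{[k]}\ge0$, backward induction on the step gives $V_k\ge V^*$, and (P1) follows.

*Condition (P3).* The sums below run over $m<i\le m+N_k(x)$. We first bound the lag $q_{i-1}-\bar z_i$. Write $d_i=q_i-Q^*(x)\ge0$. The recursion for $q_i$ says that $(\kappa+1)(q_{i-1}-\bar z_i)=(\kappa+i)(d_{i-1}-d_i)$. Rearranging,

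$$\kappa(q_{i-1}-\bar z_i)=(\kappa+i-1)d_{i-1}-(\kappa+i)d_i+P_xu_{[k_i-1]}+b_i.$$

The first two terms on the right telescope, so

$$\sum_i(q_{i-1}-\bar z_i)\le\Big(1+\frac m\kappa\Big)B+\frac1\kappa\sum_i\big(P_xu_{[k_i-1]}+b_i\big). \tag{3}$$

In episode $k_i$, the sample of $x$ is the largest at $s$, and it is positive by (E1). Thus $V_{k_i}(s)\le q_{i-1}+\varepsilon b_{i-1}$. Monotonicity gives $\sum_i(V_{k_i-1}(s)-V_{k_i}(s))\le B$.

We also have $y_{[k_i-1]}(x)=V_{k_i-1}(s)-\bar z_i+b_i$ and $\sum_ib_i\le\sum_ib_{i-1}\le2\beta\sqrt{N_k(x)}$. Combining these facts with (3) and $(2+m/\kappa)B\le3m$ yields

$$\sum_iy_{[k_i-1]}(x)\le3m+2(1+2\varepsilon)\beta\sqrt{N_k(x)}+\frac\varepsilon H\sum_iP_xu_{[k_i-1]}.$$

Apply (E2) to both sums, use $\sqrt{N_k}\le(1+\varepsilon)\sqrt{\bar N_k}+\varepsilon\beta$, and divide by $\beta^2$. At $t=k/\beta^2$ we obtain

$$\int_0^ty(x)\,d\nu(x)\le2(1+5\varepsilon)\sqrt{\nu_t(x)}+3\varepsilon+\frac{2\varepsilon}H\int_0^tP_xu\,d\nu(x).$$

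Between consecutive grid times, the left side grows by at most $B/\beta^2\le\varepsilon$ and the right side does not decrease. This proves (P3). ∎

### A.2 Proof of Lemma 2

(i) By (1), for every occupancy measure $\mu$ and every step $h$,

$$\sum_{x\text{ at steps}\ge h}\mu(x)y_t(x)=\sum_{s\text{ at step }h}\mu(s)u_t(s)+\sum_{x\text{ at steps}\ge h}\mu(x)\Delta(x). \tag{4}$$

All terms are nonnegative. Let $Y=\sum_x\int_0^ty(x)\,d\nu(x)$, and integrate (4) with $\mu=\dot\nu$. Taking $h=1$ gives $\sum_x\Delta(x)\nu_t(x)\le Y$. Summing over $h\ge2$ gives $\sum_x\int_0^tP_xu\,d\nu(x)\le HY$.

Now sum (P3) over $x$ to get $Y\le\sum_x(3\sqrt{\nu_t(x)}+\tfrac12)+\tfrac12Y$. The claim follows.

(ii) We use backward induction on the step of $s$. Choose $t'\le t$ with $\nu_{t'}(s)=f_t$. Since $u(s)$ is nonincreasing and $\dot f\le\dot\nu(s)$,

$$\int_0^tu(s)\,df\le\int_0^{t'}u(s)\,d\nu(s).$$

For each pair $x$ at $s$ we have $u(s)\le y(x)+P_xu$. By (P3), the right side is at most

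$$\sum_{x\text{ at }s}\Big(3\sqrt{f_t}+1+2\sum_{s'}\int_0^{t'}u(s')\,P_x(s')\,d\nu(x)\Big).$$

By (1), the function $P_x(s')\nu(x)$ satisfies the hypothesis at $s'$. Its value at $t'$ is at most $f_t$, so the induction closes.

For the last assertion, take $f=\nu(s)$ and use $u_t(s)\nu_t(s)\le\int_0^tu(s)\,d\nu(s)$. ∎

### A.3 Proof of Lemma 3

Drop the argument $x$, and put $v=\nu+\eta^2$ and $v'=\nu'+\eta^2$. The tangent inequality for the convex function $\tau\mapsto\tau^{-2}$, applied at $\tau=v^{1/4}$, gives

$$\frac{\partial D}{\partial v}=2\big(v^{1/4}-v'^{1/4}\big)v^{-3/4}\le v'^{-1/2}-v^{-1/2}.$$

The symmetric inequality holds for $\partial D/\partial v'$. Both counts are nondecreasing, so

$$\dot D\le\big(v'^{-1/2}-v^{-1/2}\big)(\dot\nu-\dot\nu').$$

Let $w=y-(1-\eta)v^{-1/2}$, and define $w'$ likewise. Both are nonnegative by (P2). Therefore

$$(1-\eta)\dot D\le-(y-y')\dot e+(w-w')(\dot\nu-\dot\nu')\le-(y-y')\dot e+w\dot\nu+w'\dot\nu'.$$

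Since $\int_0^tv^{-1/2}d\nu\ge2\sqrt{\nu_t}-2\eta$, condition (P3) gives $\int_0^tw\,d\nu\le E_t$. Integrating over $[t_0,t_1]$ proves the inequality.

Let $U=u-u'$. The gaps cancel, so $y(x)-y'(x)=U(s)-P_xU$ for $x=(s,a)$. Hence

$$\sum_x\big(y(x)-y'(x)\big)\dot e(x)=\sum_sU(s)\Big(\dot e(s)-\sum_xP_x(s)\dot e(x)\Big).$$

Each bracket vanishes, by comparability at step 1 and by (1) at later steps. ∎

### A.4 Proof of Lemma 4

Sum Lemma 3 over $x\in L$. By Lemma 2(ii), the error terms total at most $C\eta\sqrt M$. The remaining terms equal $\sum_s\int_{t_0}^{t_1}U(s)\,dg^s$, where

$$g^s=\sum_{x\in L}P_x(s)e(x)-\sum_{x\in L\text{ at }s}e(x).$$

We show that each state contributes at most $C\zeta\sqrt M$.

*Case 1: some pair at $s$ is outside $L$.* Then $\nu_t(s),\nu'_t(s)\ge M/\zeta^2$ on $[t_0,t_1]$. Lemma 2(ii) gives $|U_t(s)|\le C\zeta/\sqrt M$. The total variation of $g^s$ on this interval is at most $CM$, which gives the bound.

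*Case 2: every pair at $s$ is in $L$.* By (1) and comparability, $g^s=-\sum_{x\notin L}P_x(s)e(x)$. Put $f=\sum_{x\notin L}P_x(s)\nu(x)$. Then $0\le\dot f\le\dot\nu(s)$ and $f_{t_1}\le AM$. Moreover, $|g^s|\le\zeta f$ on $[t_0,t_1]$.

For $\lambda>0$, the set $\{t\in[t_0,t_1]:u_t(s)>\lambda\}$ is either empty or an interval from $t_0$ to some $\tau$. In the second case $|g^s_\tau-g^s_{t_0}|\le2\zeta f_\tau$. So in both cases

$$\Big|\int_{t_0}^{t_1}\mathbf 1\{u(s)>\lambda\}\,dg^s\Big|\le2\zeta\int_0^{t_1}\mathbf 1\{u(s)>\lambda\}\,df.$$

Integrate over $\lambda$ and apply Lemma 2(ii):

$$\Big|\int_{t_0}^{t_1}u(s)\,dg^s\Big|\le2\zeta\int_0^{t_1}u(s)\,df\le C\zeta\sqrt M.$$

The same argument applies to $u'$, with $\nu'$ in the definition of $f$. ∎

### A.5 Proof of Theorem 4

Suppose the theorem is false. Then there are MDPs indexed by $i$, comparable $\eta_i$-paths in them with $\eta_i\to0$, times $t_i$, and a fixed pair $x_*$ such that

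$$\liminf_i\frac{|e_{t_i}(x_*)|}{M_i}>0,\qquad M_i=1+W_{t_i}(x_*),\qquad W=\nu+\nu'.$$

We suppress the dependence of the paths on $i$. After passing to a subsequence, $W_{t_i}(x)/M_i$ converges in $[0,\infty]$ for every $x$. Call such a sequence *bad*, and call $x$ *heavy* if its limit is infinite. Choose a bad sequence with as few heavy pairs as possible.

**Step 1: the paths agree above the scale $M_i$.** We claim that if $\tau_i\le t_i$ and $W_{\tau_i}(x)/M_i\to\infty$, then

$$\sup_{t\in[\tau_i,t_i]}\frac{|e_t(x)|}{W_t(x)}\to0. \tag{5}$$

Otherwise, along a subsequence, there are times $t'_i\in[\tau_i,t_i]$ that form a bad sequence for the pair $x$. Its scale $M'_i=1+W_{t'_i}(x)$ satisfies $M'_i/M_i\to\infty$.

Counts are nondecreasing and $t_i'\le t_i$, so every heavy pair of the new sequence is heavy in the old one. The pair $x$ is heavy in the old sequence but not in the new one. This contradicts minimality and proves (5).

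**Step 2: a limit at the scale $M_i$.** Let $\psi(v)=v/(1+v)$ and

$$\Psi_i(t)=\sum_x\big[\psi(\nu_t(x)/M_i)+\psi(\nu'_t(x)/M_i)\big].$$

For $\lambda\in[0,1]$, let $t_i(\lambda)$ be the first time at which $\Psi_i=\lambda\Psi_i(t_i)$. Each term of $\Psi_i$ is nondecreasing in time. Evaluated at $t_i(\lambda)$, it is therefore a $2SAH$-Lipschitz function of $\lambda$.

By the Arzelà–Ascoli theorem, along a subsequence,

$$\nu_{t_i(\lambda)}(x)/M_i\to f_\lambda(x),\qquad\nu'_{t_i(\lambda)}(x)/M_i\to f'_\lambda(x).$$

The limits are continuous nondecreasing maps from $[0,1]$ to $[0,\infty]$. We have $f_0=f'_0=0$. The counts at $t_i(1)$ equal those at $t_i$, so $f_1(x_*)\ne f'_1(x_*)$.

**Step 3: the limits cannot separate.** Let $\lambda_0<1$ be the largest $\lambda$ with $f_\lambda=f'_\lambda$, and let $L=\{x:f_{\lambda_0}(x)<\infty\}$. By continuity there are $\lambda_1\in(\lambda_0,1]$ and a finite $M_0\ge1$ such that $f_{\lambda_1},f'_{\lambda_1}<M_0$ on $L$.

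Apply Lemma 4 on $[t_i(\lambda_0),t_i(\lambda_1)]$ with $M=M_0M_i$. Its first hypothesis holds for large $i$. Outside $L$, both rescaled counts tend to infinity already at $t_i(\lambda_0)$. Together with (5), this gives the second hypothesis with some $\zeta_i\to0$.

Divide the conclusion by $\sqrt{M_i}$ and let $i\to\infty$:

$$\sum_{x\in L}\big(f_{\lambda_1}(x)^{1/4}-f'_{\lambda_1}(x)^{1/4}\big)^2\le\sum_{x\in L}\big(f_{\lambda_0}(x)^{1/4}-f'_{\lambda_0}(x)^{1/4}\big)^2=0.$$

Outside $L$, both limits are infinite at $\lambda_1$. Thus $f_{\lambda_1}=f'_{\lambda_1}$, contradicting the choice of $\lambda_0$. ∎

### A.6 Proof of Theorem 2

On the event (E1)–(E2), the learner and the planner give comparable $8\varepsilon$-paths.

(a) Lemma 2(i) and the Cauchy–Schwarz inequality give

$$\mathrm{Reg}(K)\le6\beta H\sqrt{SAK}+SAH\beta^2.$$

If $K\ge SA\beta^2$, this is at most $7\beta H\sqrt{SAK}$. Otherwise the trivial bound $HK$ is at most $\beta H\sqrt{SAK}$. Substitute $\beta^2\le37H^3\varepsilon^{-5}\iota$.

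(b) Sum Lemma 3 over all pairs with $t_0=0$, and use Lemma 2(i):

$$\sum_xD_t(x)\le c\,\varepsilon\sum_x\big(1+\sqrt{\nu_t(x)}+\sqrt{\nu'_t(x)}\big).$$

Removing the shift $\eta^2$ changes a fourth root by at most $\sqrt\eta$. Multiplying by $\beta$ and applying Cauchy–Schwarz proves (b) for $\bar N_k$. By (E2), $|N_k^{1/4}-\bar N_k^{1/4}|\le\varepsilon\bar N_k^{1/4}+\sqrt{\varepsilon\beta}$, which transfers the bound to $N_k$.

(c) Fix $\gamma'\le1/2$. For small enough $\varepsilon$, Theorem 4 gives $|\bar N_k-n_k|\le\gamma'(\beta^2+\bar N_k+n_k)$, and hence $|\bar N_k-n_k|\le4\gamma'(n_k+\beta^2)$. By (E2), $|N_k-\bar N_k|\le\varepsilon\bar N_k+\varepsilon^2\beta^2$. Choose $\gamma'$ and then $\varepsilon_0$ small enough. ∎

### A.7 Every reachable pair is explored

Suppose $\rho_k\equiv\rho$, and consider the planner's path at time $1$. For each state at step 1, Lemma 2(ii) gives $\rho(s)u_1(s)\le\int_0^1u(s)\,d\nu(s)\le C$. By (4) with $h=1$, every occupancy measure started from $\rho$ satisfies $\sum_x\mu(x)y_1(x)\le C$. Condition (P2) then shows that, for $K\ge\beta^2$,

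$$\frac{n_K(x)}{\beta^2}\ge\nu_1(x)\ge\frac{\max_\mu\mu(x)^2}{C}-\varepsilon^2. \tag{6}$$

### A.8 Proof of Corollary 1

By Theorem 2(c), it suffices to prove the limits for $n_K$. Note that $m\to\infty$ and $m\le\beta^2=o(K)$.

**The selected optimal policy.** Put $F_k=\sum_x\sqrt{m+n_k(x)}$ and $F^\star=\sum_x\sqrt{\mu^\star(x)}$. The measure $\mu^\star$ maximizes reward, while $\mu_k^\circ$ maximizes reward plus bonus. Hence

$$\sum_x\frac{\mu_k^\circ(x)}{\sqrt{m+n_{k-1}(x)}}\ge\sum_x\frac{\mu^\star(x)}{\sqrt{m+n_{k-1}(x)}}\ge\frac{(F^\star)^2}{F_{k-1}},$$

where the last step is Cauchy–Schwarz. The leftmost sum is at most $2(1+1/m)(F_k-F_{k-1})$. It follows that $F_k^2-F_{k-1}^2\ge(F^\star)^2/(1+1/m)$.

Thus every limit point $\mu$ of $n_K/K$ has $\sum_x\sqrt{\mu(x)}\ge F^\star$. By Lemma 2(i), it also has $\sum_x\Delta(x)\mu(x)=0$. Strict concavity forces $\mu=\mu^\star$.

**The other pairs.** Run the planner forever. Integrating $\Delta(x)\le y(x)+P_xu$ and using (P3) and Lemma 2(ii) gives

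$$\Delta(x)\nu_t(x)\le C\big(1+\sqrt{\nu_t(x)}\big).$$

So $\nu_t(x)$ is bounded uniformly in $t$ and $K$ when $\Delta(x)>0$.

The square root has infinite slope at zero, so $\mu^\star$ is positive on every pair visited by an optimal policy. If $\mu^\star(x)=0$, every trajectory through $x$ therefore uses a suboptimal pair. Hence $\nu_t(x)$ is uniformly bounded for these pairs too.

The planner paths for different $K$ are comparable. By Theorem 4, the functions $t\mapsto\nu_t(x)$ form a Cauchy sequence in the supremum norm on $[0,\infty)$, and their limit does not depend on the tuning or on tie-breaking. This limit is bounded and nondecreasing. Let $\ell(x)$ be its value at infinity.

Since $K/\beta^2\to\infty$, we get $n_K(x)/\beta^2\to\ell(x)$. Positivity follows from (6). ∎

## B Inference

### B.1 Proof of Theorem 3

To prove uniformity, take an arbitrary sequence of MDPs in $\mathcal M_p$. After passing to a subsequence, the supports of $\rho$ and of every $P_x$ are fixed. Every reachable pair is visited with probability at least $p^H$ by some policy. By (6) and Theorem 2(c),

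$$n_K(x)\to\infty\quad\text{and}\quad N_K(x)/n_K(x)\to1\text{ in probability} \tag{7}$$

for all reachable $x$. This is the only property of the algorithm used below.

Write $\theta_x[f]$ for the mean of $f$ under $\theta_x$. Let $\xi_x(r,s')=r+V^\pi(s')-Q^\pi(x)$. This function is bounded, has mean zero, and has variance $v_x\ge p$.

**Sampling distribution.** We use Anscombe's (1952) argument. Generate the outcomes at each pair from its own i.i.d. list, independently across pairs. Let $\Sigma_x(n)$ be the sum of $\xi_x$ over the first $\lfloor n\rfloor$ entries. Kolmogorov's maximal inequality and (7) give

$$\widehat\theta_x[\xi_x]=\frac{\Sigma_x(n_K(x))}{n_K(x)}+o_P\big(n_K(x)^{-1/2}\big).$$

The leading terms have deterministic sample sizes and are independent across pairs. By Lindeberg's theorem, the variables $\sqrt{n_K(x)/v_x}\,\widehat\theta_x[\xi_x]$ converge jointly to independent standard normals. The same maximal inequality gives $\widehat\theta_x-\theta_x=o_P(1)$.

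**Posterior distribution.** The learner's action probabilities depend on the model only through past observations. The posterior is therefore a product of Dirichlet laws.

A draw $\theta_x^\circ$ is obtained by giving each observation an independent $\mathrm{Exp}(1)$ weight, adding finitely many Gamma weights for the prior, and normalizing. The total weight is $N_K(x)(1+o_P(1))$, and the prior weights are $O_P(1)$. Apply Lindeberg's theorem conditionally on the data. The conditional law of the variables $\sqrt{n_K(x)/v_x}\,(\theta_x^\circ-\widehat\theta_x)[\xi_x]$ converges in probability to that of independent standard normals.

This representation also shows that $\theta^\circ_x-\theta_x=o_P(1)$. The draw gives mass $O_P(1/n_K(x))$ to next states outside the support of $P_x$.

**Q-values.** For any model $\theta'$, telescoping along a trajectory gives

$$Q^\pi_{\theta'}(x_0)-Q^\pi(x_0)=\sum_x\mu^\pi_{\theta'}(x\mid x_0)\,\theta'_x[\xi_x].$$

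Let $G$ be the support of the true measure $\mu^\pi(\cdot\mid x_0)$. This measure is at least $p^H$ on $G$, so $\mathrm{se}^2$ has the order of $\max_{x\in G}1/n_K(x)$.

Take $\theta'=\widehat\theta$ or $\theta'=\theta^\circ$. The weights on $G$ differ from the true weights by $o_P(1)$, and the probability of leaving $G$ is $O_P(\mathrm{se}^2)$. Therefore

$$Q^\pi_{\theta'}(x_0)-Q^\pi(x_0)=\sum_{x\in G}\mu^\pi(x\mid x_0)\,\theta'_x[\xi_x]+o_P(\mathrm{se}).$$

Both limits follow. For $0<q<1$, the posterior $q$-quantile is then $Q^\pi_{\widehat\theta}(x_0)+(\Phi^{-1}(q)+o_P(1))\,\mathrm{se}$, which proves the coverage claim.

**Optimal Q-values.** Backward induction gives $Q^*_{\theta'}-Q^*=o_P(1)$ on reachable pairs. Under the gap condition, with probability tending to one, the optimal policy of $\theta'$ agrees with $\pi^*$ at every reachable state. Taking $\pi=\pi^*$, the two policies then agree until the trajectory leaves $G$. Hence $Q^*_{\theta'}(x_0)-Q^{\pi^*}_{\theta'}(x_0)=O_P(\mathrm{se}^2)=o_P(\mathrm{se})$. ∎

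### B.2 Proof of Proposition 1

We use the conditional Borel–Cantelli lemma in the following form (Dubins and Freedman, 1965). Let adapted events have conditional probabilities $p_j$. Almost surely, finitely many occur if $\sum_jp_j<\infty$. Otherwise the number that occur by time $j$ is asymptotic to $\sum_{i\le j}p_i$.

**Consistency.** After $n$ visits, $\widehat Q(x)$ is an average of the targets with deterministic weights at most $(H+1)/n$ (see Appendix C). Such averages of i.i.d. sub-Gaussian variables converge almost surely to the mean, by their tail bound and Borel–Cantelli.

Let $Z_i$ be the largest absolute value among the $A$ standard normals used in the $i$th target. These variables are i.i.d., and

$$|z_i-r_i-V^*(s'_i)|\le\max_a|\widehat Q(s'_i,a)-Q^*(s'_i,a)|+\frac{\sigma Z_i}{\sqrt{1+\min_aN(s'_i,a)}}. \tag{8}$$

Backward induction shows that all estimates are almost surely bounded.

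Suppose an action is played finitely often at a state that is visited infinitely often. Its sampling variance stays bounded below, and so does its probability of being played. This contradicts conditional Borel–Cantelli. Hence every reachable pair is visited infinitely often. A second backward induction, in which the right side of (8) is $o(1)(1+Z_i)$, gives $\widehat Q\to Q^*$ on reachable pairs.

**Counts at one state.** Fix a reachable suboptimal pair $(s,a)$ and put $I=\Delta(s,a)^2/(2\sigma^2)$. At the $j$th visit to $s$, let $p_j$ be the conditional probability of playing $a$, and let $J_j$ be its number of earlier plays.

Consistency gives $p_j\to0$, so $J_j=o(j)$. This holds for every suboptimal action, so the optimal action has $(1-o(1))j$ plays. Gaussian tail estimates now give

$$p_j=\exp\big(-(I+o(1))J_j\big).$$

For the upper bound, compare $a$ with the optimal action. For the lower bound, require the sample of $a$ to exceed $V^*(s)+\gamma$ and all other samples to fall below that level, and let $\gamma\downarrow0$.

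If $0<I'<I$, then $\sum_jp_j\mathbf 1\{J_j\ge(\log j)/I'\}<\infty$. Hence $\limsup_j J_j/\log j\le1/I'$.

If $I'>I$ and $J_j\le(\log j)/I'$ infinitely often, then along those indices $\sum_{i<j}p_i$ is at least a positive power of $j$. This contradicts $J_j\sim\sum_{i<j}p_i$. Thus $J_j\sim(\log j)/I$.

**Deterministic equivalents.** Set $n_K(s)=K\rho(s)$ at step 1 and $n_K(s)=\sum_xP_x(s)n_K(x)$ at later steps. Give the optimal action the count $n_K(s)$, and give each other action the count $2\sigma^2\log(1+n_K(s))/\Delta(s,a)^2$.

Forward induction and the strong law for transitions give $N_K(x)/n_K(x)\to1$ almost surely. So (7) holds, and Appendix B.1 applies. ∎

## C Concentration results

We prove (E1) and (E2).

Let $\alpha_i^j=\alpha_j\prod_{l=j+1}^i(1-\alpha_l)$. These weights sum to at most one. They increase in $j$, because $\alpha_i^{j+1}/\alpha_i^j=(\kappa+j)/j$. Hence $\max_j\alpha_i^j\le(\kappa+1)/i$ and $\sum_j(\alpha_i^j)^2\le2\kappa/i$.

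When the counter of $x$ equals $i$,

$$\widehat Q(x)-q_i=\sum_{m<j\le i}\alpha_i^j(z_j-\bar z_j).$$

Indexed by visits, and set to zero for visits that do not occur, the terms $z_j-\bar z_j$ are martingale differences. Each has conditional range at most $B\le2\kappa$. By the Azuma–Hoeffding inequality, the sum is at most $2\sqrt{\kappa^3\iota/i}$ in absolute value, except with probability $2e^{-\iota}$.

A Gaussian sample differs from its mean by at most $\sigma\sqrt{2\iota/i}\le4\sqrt{\kappa^3\iota/i}$, except with the same probability. The two bounds add up to at most $\sqrt{m/i}=\varepsilon b_i$. There are at most $SAHK$ events of each kind, so (E1) fails with probability at most $4SAHKe^{-\iota}$.

For (E2), let $X_j\in[0,1]$ be adapted with conditional means $\bar X_j$. For every real $\lambda$, the process

$$\exp\Big(\lambda\sum_{j\le k}X_j-(e^\lambda-1)\sum_{j\le k}\bar X_j\Big)$$

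is a supermartingale. Apply Ville's inequality with $\lambda=\pm\varepsilon$. Except with probability $2e^{-\iota}$, for all $k$, each of the two sums is at most $1+\varepsilon$ times the other, plus $2\iota/\varepsilon$.

Take $X_j=g_j\mathbf 1\{x\text{ is visited in episode }j\}/B$. The weights $g_j$ are predictable and lie in $[0,B]$, and $2B\iota/\varepsilon\le4\kappa^2\iota\le m$. A union bound over pairs and the three weights shows that (E2) fails with probability at most $6SAHe^{-\iota}$.

The total failure probability is at most $10SAHKe^{-\iota}=\delta$. ∎
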